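\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rev}{\mathrm{r}}

\title{Virtual Holonomic Constraints among Obstacles:\\
Exact Conditions for Rest-to-Rest Motion Planning\\
with One Degree of Underactuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which rest-to-rest motion planning problems are solvable for a mechanical system with one degree of underactuation, in the presence of gravity and obstacles. The system is assumed to be smooth and frictionless, to have no bounds on its inputs, and to satisfy the accessibility rank condition. From the virtual potentials of virtual holonomic constraints (VHCs) we construct an open subset $\cR$ of the free space. Two distinct configurations can be joined by a rest-to-rest motion if and only if they lie in one connected component of $\cR$, or are joined by a kinematic motion, that is, a motion through equilibria with zero unactuated momentum. The same construction identifies the states that can be stopped and gives a necessary and sufficient condition for global controllability. Between non-equilibrium configurations, planning with regular VHCs alone is governed by a subset $\cR_0\subset\cR$, which shows exactly when singular VHCs are indispensable. The two functions that define $\cR$ are characterized through linear matrix inequalities on the configuration space. Closed-form answers are given for a cart-pendulum on a finite track, the PVTOL aircraft and a bead on a rotating rod.
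\end{abstract}

\section{Introduction}

Our subject is the Euler-Lagrange system
\begin{equation}\label{eq:sys}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u,\qquad q\in U,\quad u\in\R^{n-1},
\end{equation}
with $n\ge2$. The \emph{free space} $U\subset\R^n$ is any connected open set; its complement represents obstacles and joint limits. The coefficients are of class $C^\infty$, the inertia matrix $M$ is positive definite, $C$ is linear in $\dot q$, and $\operatorname{rank}B=n-1$. No bound is imposed on $u$. A \emph{motion} is a solution in $U$, on a compact time interval, with a bounded measurable input. A motion of positive duration is \emph{rest-to-rest} if $\dot q=0$ at both ends. The end points need not be equilibria.

We ask which pairs of configurations are joined by a rest-to-rest motion. For a driftless bracket-generating system the analogous question is settled by the Chow--Rashevskii theorem: only the connectedness of the free space matters. Nonholonomic motion planning is built on this fact~\cite{Laumond}. For~\eqref{eq:sys} connectedness is not enough, since the system can fall or coast into an obstacle whatever the input does.

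A standard way to plan motions of~\eqref{eq:sys} is to impose a \emph{virtual holonomic constraint} (VHC) $q=\phi(\theta)$, with $\phi$ smooth and $\theta$ scalar~\cite{Shiriaev,Maggiore}. Let $B_\perp(q)$ be a smooth nonzero row with $B_\perp B=0$, and put
\[
a=B_\perp M,\qquad p=a(q)\dot q,\qquad g=B_\perp G .
\]
We call $p$ the \emph{unactuated momentum}. The zeros of $g$ are the \emph{equilibria}. Along a VHC the system obeys the reduced dynamics
\begin{equation}\label{eq:abg}
\alpha(\theta)\ddot\theta+\beta(\theta)\dot\theta^2+\gamma(\theta)=0,
\end{equation}
where $\alpha=a(\phi)\phi'$, $\beta=a(\phi)\phi''+B_\perp(\phi)C(\phi,\phi')\phi'$ and $\gamma=g(\phi)$.

\begin{defn}\label{def:regular}
A VHC is \emph{regular} if $\alpha$ has no zeros. A motion is \emph{regular} if it is a finite concatenation of nonconstant motions along regular VHCs. A motion is \emph{kinematic} if $p\equiv0$ and $g\equiv0$ along it.
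\end{defn}

Every smooth time reparametrization of a kinematic motion is again a motion, as for the decoupled motions of~\cite{BulloLynch}. For many systems with gravity all kinematic motions are constant.

Regular VHCs are controlled invariant~\cite{Maggiore}. Surov, Gusev and Shiriaev~\cite{Surov2018} constructed solutions of~\eqref{eq:abg} that pass through a zero of $\alpha$. Surov~\cite{Surov2025} then proved that a smooth trajectory with $p=0$, $\dot q\ne0$ and $g\ne0$ at some instant lies on no controlled invariant VHC, and he showed that such trajectories include useful maneuvers. These results concern individual trajectories. They leave open which planning \emph{tasks} can be solved at all, and which of them need a singular constraint.

We answer both questions for rest-to-rest tasks under one hypothesis. Write~\eqref{eq:sys} as $\dot\xi=f(\xi)+\sum_i u_ib_i(\xi)$, with $\xi=(q,\dot q)$.

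\begin{asm}\label{asm}
The Lie algebra generated by $f,b_1,\dots,b_{n-1}$ has rank $2n$ at every point of $U\times\R^n$.
\end{asm}

The main result is Theorem~\ref{thm:main}. Apart from kinematic motions, it restores the Chow--Rashevskii picture, with $U$ replaced by an open set $\cR\subset U$ that is defined by quadratures along VHCs. The proof has two parts. We first find exactly the states that can be stopped. Stopping and then retracing the same path reverses the velocity, and we use this maneuver to realize the backward-time arcs that the Chow--Rashevskii theorem requires.

Section~\ref{sec:motivation} presents a motivating example. Section~\ref{sec:stop} solves the stopping problem. Section~\ref{sec:main} proves the main theorem and its counterpart for regular motions. Section~\ref{sec:lmi} gives the convex characterization, and Section~\ref{sec:examples} computes $\cR$ for three systems. Section~\ref{sec:discussion} compares the results with earlier work, and Section~\ref{sec:conclusion} concludes.

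\subsection*{Notation}
\begin{itemize}
\item $X=M^{-1}B$ and $Y=a^\top/|a|^2$, so that $aX=0$ and $aY=1$. The actuated directions form the hyperplane $D_q=\ker a(q)=\mathrm{Im}\,X(q)$.
\item $S_q(w)=\sum_{i,j}\frac{\partial a_i}{\partial q_j}w_iw_j-B_\perp C(q,w)w$. The letter $S$ denotes both this quadratic form and its symmetric matrix. Its restriction to $D_q$ is $Q_q$.
\item $dW$ is the row of partial derivatives of a function $W$, and $L_ZW=dW\,Z$.
\item The \emph{reverse} of a state $\xi=(q,\dot q)$ is $\xi^\rev=(q,-\dot q)$. If $q(t)$, $0\le t\le T$, is a motion from $\xi$ to $\zeta$, then $q(T-t)$ is a motion from $\zeta^\rev$ to $\xi^\rev$.
\item $\sigma$ denotes a sign, $+1$ or $-1$.
\end{itemize}

\section{Motivating Example: Cart-Pendulum on a Finite Track}\label{sec:motivation}

Let $x$ be the position of a cart driven by a force, and let $\psi$ be the angle of its pendulum from the upward vertical. In normalized units the unactuated equation is
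\begin{equation}\label{eq:cart}
\ddot\psi+\ddot x\cos\psi=\sin\psi .
\end{equation}
Fix $L>0$ and consider two free spaces,
\[
U_1=\{|x|<L,\ |\psi|<\pi/2\},\qquad U_2=\{|x|<L,\ 0<\psi<\pi\}.
\]
In $U_1$ the pendulum stays above the horizontal. In $U_2$ it stays on one side of the vertical, so there are no equilibria. On $U_1$ define
\[
s=\operatorname{artanh}(\sin\psi),\qquad y=x+s .
\]

\begin{prop}\label{prop:obstruction}
Every rest-to-rest motion in $U_1$ satisfies $|y|<L$ at all times. No rest-to-rest motion in $U_2$ is regular.
\end{prop}

\begin{proof}
Equation~\eqref{eq:cart} gives $\ddot y=\tan\psi+\dot s^2\sin\psi$. If $y\ge L$, then $s>0$ and hence $\ddot y>0$. Along a rest-to-rest motion $\dot y=0$ wherever $y$ attains its maximum, including at the ends. The maximum is therefore less than $L$. By symmetry the minimum exceeds $-L$.

In $U_2$ we have $p=\dot\psi+\dot x\cos\psi$ and $\dot p=(1-\dot\psi\dot x)\sin\psi$. On a regular motion $p=0$ implies $\dot q=0$, and so $\dot p>0$. Thus $p$ has at most one zero.
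\end{proof}

The converse questions are harder. We shall see in Section~\ref{sec:examples} that $|y|<L$ is the only obstruction in $U_1$: any two states satisfying it can be joined, whatever their velocities. In $U_2$ \emph{every} pair of configurations is joined by a rest-to-rest motion, however short the track. So in $U_2$ all rest-to-rest tasks are solvable, and regular VHCs solve none of them.

\section{Stopping along Virtual Constraints}\label{sec:stop}

\subsection{Momentum Equation and Accessibility}

Write the velocity as $\dot q=pY+Xv$ with $v\in\R^{n-1}$. Multiplying~\eqref{eq:sys} by $B_\perp$, we see that the motions are the solutions of
\begin{equation}\label{eq:red}
\dot q=pY+Xv,\qquad \dot p=S(pY+Xv)-g,
\end{equation}
in which $v(t)$ is an arbitrary Lipschitz function.

Along a regular VHC we have $p=\alpha\dot\theta$, and solutions of~\eqref{eq:abg} are unique. A nonconstant solution cannot have $\dot\theta=\gamma=0$ at any instant. Consequently:
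\begin{itemize}
\item[(R)] On a regular motion $p$ has finitely many zeros, and at each of them $\dot q=0$ and $\dot p=-g\ne0$.
\end{itemize}

We use two classical facts~\cite[Chs.~5 and~8]{Agrachev}. Suppose that a control-affine system satisfies the Lie algebra rank condition on a connected open set $N\subset\R^d$.
\begin{itemize}
\item[(C)] (Chow--Rashevskii.) Any two points of $N$ are joined in $N$ by a finite chain of arcs with constant inputs, each traversed forward or backward in time.
\item[(K)] (Krener.) From each point of $N$ there is a trajectory in $N$ made of $d$ forward arcs with constant inputs and positive durations, such that the map from the durations to the end point is a local diffeomorphism. In particular, the points reachable within $N$ contain a nonempty open set.
\end{itemize}

The following lemma makes Assumption~\ref{asm} easy to check.

\begin{lem}\label{lem:rank}
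The rank condition holds at every state over a point $q$ with $Q_q\ne0$. If the coefficients are analytic and $Q\not\equiv0$, then Assumption~\ref{asm} holds unless $g$ and $Q$ both vanish on a piece of hypersurface tangent to $D$.
\end{lem}

\begin{proof}
In the coordinates $(q,p,v)$ we have $b_i=\partial_{v_i}$. After a feedback, which does not change the rank, $f$ is given by~\eqref{eq:red} and $\dot v=0$. Then $[b_i,[b_j,f]]=2X_i^\top SX_j\,\partial_p$, where $X_i$ are the columns of $X$. Modulo $\partial_p$ we have $[b_i,f]=X_i$ and $[\partial_p,f]=Y$. This proves the first claim.

In the analytic case, by Nagano's theorem~\cite[Ch.~5]{Agrachev}, a state of deficient rank lies on an immersed submanifold $N$ of dimension less than $2n$ whose tangent spaces are spanned by the Lie algebra. By the first claim, $Q=0$ on the projection of $N$ to $U$. Since $Q$ vanishes on no open set, this projection nowhere has rank $n$. The image of its differential contains $D$ and $pY$. So this image equals $D$, and $p=0$ on $N$. Locally the projection of $N$ is thus a hypersurface tangent to $D$. As $f$ is tangent to $N$, equation~\eqref{eq:red} gives $g=0$ there.
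\end{proof}

\subsection{Stopping Energy}

A \emph{$\sigma$-path} is a piecewise $C^1$ curve $\phi:[0,l]\to U$, $l\ge0$, with $a(\phi)\phi'=\sigma$. Equivalently,
\begin{equation}\label{eq:path}
\phi'=\sigma Y(\phi)+X(\phi)\eta(\theta)
\end{equation}
with $\eta$ piecewise continuous. The smooth $\sigma$-paths are the arcs of regular VHCs, parametrized so that $\alpha\equiv\sigma$; for them $\beta=-S(\phi')$. A $\sigma$-path traversed backward is a $(-\sigma)$-path. Its \emph{virtual mass} and \emph{virtual potential}~\cite{Shiriaev,Maggiore} are
\[
m(\theta)=\exp\Big(-2\sigma\int_0^\theta S(\phi')\,d\vartheta\Big),\qquad
\Pi(\theta)=\sigma\int_0^\theta m\,g(\phi)\,d\vartheta .
\]
Under concatenation of two paths, the final values combine as
\begin{equation}\label{eq:concat}
m=m_1m_2,\qquad \Pi=\Pi_1+m_1\Pi_2 .
\end{equation}

A motion with $\sigma p>0$, parametrized by $\theta=\int|p|\,dt$, traces a $\sigma$-path. By~\eqref{eq:red}, the quantity $e=p^2/2$ satisfies $e'=2\sigma S(\phi')e-\sigma g$, so that
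\begin{equation}\label{eq:energy}
m(\theta)e(\theta)+\Pi(\theta)=e(0).
\end{equation}

\begin{defn}\label{def:V}
A point $q\in U$ is \emph{$\sigma$-braking} if $\sigma Q_q(w)<0$ for some $w\in D_q$. Let
\[
P_\sigma(q)=\sup\{\Pi(l):\ \phi\text{ is a $\sigma$-path with }\phi(0)=q\}\in[0,\infty].
\]
The \emph{stopping energy} $V_\sigma(q)$ equals $\infty$ if some $\sigma$-path from $q$ ends at a $\sigma$-braking point, and equals $P_\sigma(q)$ otherwise.
\end{defn}

The solution of~\eqref{eq:path}, together with $m$ and $\Pi$, depends continuously on $\phi(0)$, and on $\eta$ under bounded almost everywhere convergence. The set of $\sigma$-braking points is open. Hence $P_\sigma$ and $V_\sigma$ are lower semicontinuous. Their values do not change if we admit only smooth paths with a prescribed $\eta(0)$, or only step functions $\eta$ with rational values and step lengths. Note also that $P_\sigma(q)>0$ whenever $\sigma g(q)>0$.

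The next lemma explains the term ``braking''. It uses the familiar mechanism of vibrational control; compare~\cite{Nightingale,Bressan}.

\begin{lem}\label{lem:brake}
Every state with $\sigma p>0$ over a $\sigma$-braking point can be brought to rest.
\end{lem}

\begin{proof}
Replacing $B_\perp$ by $-B_\perp$ exchanges the two signs, so let $\sigma=+1$. Denote the state by $(q_0,p_0,v_0)$. Choose $v_1$ such that $S(Xv_1)<0$ on a closed ball in $U$ centered at $q_0$. For $\bar v(t)=\lambda v_1\cos\omega t$, the average of~\eqref{eq:red} over a period is
\[
\dot q=pY,\qquad \dot p=p^2S(Y)+\tfrac12\lambda^2S(Xv_1)-g .
\]
For large $\lambda$ we have $\dot p\le-c\lambda^2$, with $c>0$, while $q$ is in the ball and $|p|\le p_0$. The averaged solution therefore reaches $p=-p_0$ at a time $T=O(\lambda^{-2})$, with $q$ still in the interior of the ball. Fix such a $\lambda$. By first-order averaging~\cite[Ch.~2]{Sanders}, the solutions of~\eqref{eq:red} converge to the averaged one uniformly on $[0,T]$ as $\omega\to\infty$. Fix $\omega$ so large that the solution $(\bar q,\bar p)$ stays in $U$ and $\bar p(T)<0$. Choose $\tau_0\in(0,T)$ with $\bar p(\tau_0)>0$.

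It remains to meet the boundary conditions on $v$. Let $\chi$ be a smooth monotone function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\delta<\tau_0/2$ and $\tau\in[\tau_0,T]$, apply on $[0,\tau]$ the function
\[
v_\tau(t)=\chi\Big(\frac t\delta\Big)\chi\Big(\frac{\tau-t}\delta\Big)\bar v(t)+\Big(1-\chi\Big(\frac t\delta\Big)\Big)v_0 .
\]
Then $v_\tau(0)=v_0$ and $v_\tau(\tau)=0$. As $\delta\to0$, the solutions converge to $(\bar q,\bar p)$ uniformly in $t$ and $\tau$. For small $\delta$ the final value of $p$ is a continuous function of $\tau$, positive at $\tau_0$ and negative at $T$. At a zero of this function the final velocity $pY+Xv$ vanishes.
\end{proof}

\begin{thm}\label{thm:stop}
Let Assumption~\ref{asm} hold. For a state $(q,\dot q)$ with $\sigma p>0$ the following are equivalent:
\begin{enumerate}
\item $p^2/2<V_\sigma(q)$;
\item some motion from this state reaches $\dot q=0$;
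\item some motion from this state reaches $p=0$.
\end{enumerate}
The state can be brought to rest by a regular motion if and only if $p^2/2<P_\sigma(q)$.
\end{thm}

\begin{proof}
Let $\sigma=+1$, and let $e_0$ denote the initial value of $p^2/2$. Clearly 2) implies 3).

\emph{1) implies 2).} The set $A=\{p>0,\ p^2/2<V_+(q)\}$ is open. By (K) it suffices to show that the states which can be brought to rest are dense in $A$. Given a state in $A$, choose a smooth $+$-path with $\phi(0)=q$ and $\phi'(0)=\dot q/p$ such that either $\Pi(l)>e_0$ or $\phi(l)$ is $+$-braking. By Sard's theorem we may multiply $\dot q$ by a factor arbitrarily close to $1$ so that $e_0$ becomes a regular value of $\Pi$ and this alternative persists.

Follow the VHC $\phi$. By~\eqref{eq:energy}, $\dot\theta^2=2(e_0-\Pi)/m$. If $\Pi$ takes the value $e_0$, then $\Pi'>0$ at the first such point, so that point is reached in finite time and with zero velocity. Otherwise the system arrives at the braking point $\phi(l)$ with $p>0$, and Lemma~\ref{lem:brake} applies.

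\emph{3) implies 1).} Consider a motion with $p>0$ on $[0,t_1)$ and $p(t_1)=0$. If $q(t)$ is $+$-braking for some $t<t_1$, then $V_+(q(0))=\infty$. Otherwise $S(Xv)\ge0$ along the motion. The velocity is bounded, so~\eqref{eq:red} gives
\[
\frac{d}{dt}\ln p\ge-c-\frac gp
\]
for a constant $c$. Since $\ln p\to-\infty$, there are times $t_k\to t_1$ at which the values $g_k,p_k$ satisfy $g_k/p_k\to+\infty$.

From $q(t_k)$ follow the integral curve of $Y$ over a parameter interval of length $p_k$. For large $k$ this is a $+$-path in $U$, along which $m\ge1/2$ and $g\ge g_k-O(p_k)\ge g_k/2$. Its virtual potential is at least $g_kp_k/4$, which exceeds $p_k^2/2$. Append it to the path traced during $[0,t_k]$. By~\eqref{eq:concat} and~\eqref{eq:energy}, the total virtual potential exceeds $e_0$. Hence $e_0<P_+(q(0))\le V_+(q(0))$.

\emph{Regular motions.} If $e_0<P_+(q)$, repeat the first step with $P_+$ in place of $V_+$. The arcs supplied by (K) are smooth and have $p>0$, so they are regular, and Lemma~\ref{lem:brake} is not needed. Conversely, follow a regular motion up to the first zero of $p$. It traces a $+$-path with $\Pi(l)=e_0$, and $g>0$ at the end point by (R). Prolonging the path along $Y$ gives $P_+(q)>e_0$.
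\end{proof}

\section{Feasibility of Motion Planning}\label{sec:main}

Put $V=\min(V_+,V_-)$ and define the open sets
\[
\cR=\{q\in U:\ V(q)>0\},\qquad \Omega=\{(q,\dot q):\ p^2/2<V(q)\}.
\]
The projection of $\Omega$ to $U$ is $\cR$, and its fibers are convex and contain $\dot q=0$. The connected components of $\Omega$ are therefore the sets $\Omega_K=\{(q,\dot q)\in\Omega:\ q\in K\}$, where $K$ is a component of $\cR$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm} hold. Two distinct configurations are joined by a rest-to-rest motion if and only if they lie in the same component of $\cR$ or are joined by a kinematic motion. More precisely:
\begin{enumerate}
\item A motion that starts and ends in $\Omega$ stays in a single set $\Omega_K$.
\item A motion of positive duration with $p=0$ at both ends is kinematic or stays in a single set $\Omega_K$.
\item Any two states of $\Omega_K$ are joined by a motion whose input is $C^\infty$ and vanishes near both ends. The curve $q(t)$ can be chosen in any prescribed homotopy class of paths in $K$ with the given end points. If $Q\not\equiv0$ on $K$, the motion can in addition be chosen with a controllable linearization.
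\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from 2) and 3), since a kinematic motion can be reparametrized to start and end at rest.

\emph{Step 1: proof of 1).} Let $\Sigma$ be the interior of the set of states from which $\{p=0\}$ can be reached, possibly in zero time. By Theorem~\ref{thm:stop} and lower semicontinuity:
\begin{itemize}
\item a state with $\sigma p>0$ lies in $\Sigma$ if and only if $p^2/2<V_\sigma(q)$;
\item a state with $p=0$ lies in $\Sigma$ if and only if $V(q)>0$.
\end{itemize}
For the necessity in the second item, perturb the velocity by $\pm\varepsilon Y$. It follows that $\Omega=\Sigma\cap\Sigma^\rev$.

Solutions with a fixed input depend continuously on the initial state. Hence a motion that ends in $\Sigma$ lies entirely in $\Sigma$. By time reversal, a motion that starts in $\Sigma^\rev$ lies entirely in $\Sigma^\rev$. This proves 1).

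\emph{Step 2: proof of 2).} Suppose that the motion is not kinematic. We claim that one of its states lies in $\Omega$. If $p\ne0$ at some instant, apply Theorem~\ref{thm:stop} to that state and to its reverse. If $p\equiv0$, then $\dot q\in D$ and $S(\dot q)=g$ at all times, and $g\ne0$ at some instant. At that instant let $\sigma=\operatorname{sign}g$. Then $P_\sigma(q)>0$ and $q$ is $(-\sigma)$-braking, so $V(q)>0$. This proves the claim.

By Step 1 the initial state lies in $\Sigma$ and the final state lies in $\Sigma^\rev$. Both have $p=0$, so both lie in $\Omega$, and 1) applies.

\emph{Step 3: U-turns.} Every state $\xi\in\Omega_K$ can be brought to rest. For $p\ne0$ this is Theorem~\ref{thm:stop}. For $p=0$ we first use (K) to move within $\Omega_K$ to a state with $p\ne0$. Follow the stopping motion by its time reversal. The result is a motion from $\xi$ to $\xi^\rev$, which we call a \emph{U-turn}. It stays in $\Omega_K$ by 1). Its configuration goes out and returns along the same curve, so it forms a contractible loop in $K$.

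\emph{Step 4: joining two states.} A path in $K$ between the two given configurations lifts to a path in $\Omega_K$ between the given states: shrink the velocity to zero, move along the zero section, and expand the velocity again. Divide the lifted path into pieces, each contained in an open ball in $\Omega_K$, and apply (C) in each ball. This gives a chain of forward and backward arcs in the same homotopy class.

Consider a backward arc from $\xi$ to $\zeta$. It is a motion from $\zeta$ to $\xi$ read backward. Its time reversal is a true motion from $\xi^\rev$ to $\zeta^\rev$, with the same oriented configuration curve as the backward arc. Replace the backward arc by
\[
\xi\ \xrightarrow{\ \text{U-turn}\ }\ \xi^\rev\ \longrightarrow\ \zeta^\rev\ \xrightarrow{\ \text{U-turn}\ }\ \zeta .
\]
After all replacements we have a motion in the prescribed homotopy class. Its input is piecewise smooth.

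\emph{Step 5: controllable linearization.} Suppose that $Q_q\ne0$ for some $q\in K$. The computation in Lemma~\ref{lem:rank} shows that the fields $b_i$ and the brackets span $\R^{2n}$ near $(q,0)$ without the help of $f$ itself. So the system extended by $\dot t=1$ satisfies the rank condition there. Apply (K) to the extended system and fix the total duration. We obtain a short motion in $\Omega_K$ whose end point is a local diffeomorphism of its $2n$ switching times.

The derivative with respect to a switching time is a linear combination of the $b_i$ at that time, transported to the end by the linearized flow. It therefore lies in the range of the controllability Gramian, and the Gramian is nonsingular. By Step 4 we can make this short motion part of the desired one, while keeping the homotopy class. The Gramian of the whole motion is then nonsingular as well.

\emph{Step 6: smoothing.} Start from the initial state with $2n$ short arcs given by (K), with durations $\mathbf t_0\in(0,\infty)^{2n}$. Continue to the target by Steps 4 and 5. Keep the input of the continuation fixed and vary $\mathbf t$. The final state $E(\mathbf t)$ is a diffeomorphism on a small closed ball centered at $\mathbf t_0$, and $E(\mathbf t_0)$ is the target.

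Mollify the inputs at scale $\varepsilon$ and cut them off near the two ends. They remain uniformly bounded and converge in $L^1$, uniformly in $\mathbf t$. The resulting end-point maps $E_\varepsilon$ are continuous and converge to $E$ uniformly on the ball. By the Brouwer degree, $E_\varepsilon$ attains the target for small $\varepsilon$. If the ball and $\varepsilon$ are small enough, the homotopy class and the nonsingularity of the Gramian are preserved.
\end{proof}

\begin{rem}
By 1) and 3), each $\Omega_K$ is a maximal set of mutually reachable states. The theorem also shows that the system can stop wherever it can pass: if a non-kinematic rest-to-rest motion visits $q$, then some motion with the same end states comes to rest at $q$.
\end{rem}

\begin{cor}\label{cor:global}
Under Assumption~\ref{asm}, any two states in $U\times\R^n$ are joined by a motion if and only if $V_+\equiv V_-\equiv\infty$. This holds, in particular, if $D$ is bracket generating and $Q$ takes a positive value somewhere in $U$ and a negative value somewhere in $U$.
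\end{cor}

\begin{proof}
Necessity follows from Theorem~\ref{thm:stop}, and sufficiency from Theorem~\ref{thm:main}. If $D$ is bracket generating, a solution of $\phi'=X\eta$ leads in $U$ from any point to a $\sigma$-braking point. For small $\varepsilon>0$ the solution of $\phi'=\varepsilon\sigma Y+X\eta$ also ends at a $\sigma$-braking point. After rescaling the parameter it is a $\sigma$-path.
\end{proof}

\begin{cor}\label{cor:periodic}
Let Assumption~\ref{asm} hold. A periodic motion is kinematic, or has $p\ne0$ throughout, or lies in a single set $\Omega_K$. Conversely, a smooth periodic motion passes through any finite set of states of $\Omega_K$. If $Q\not\equiv0$ on $K$, it can be chosen locally exponentially stabilizable by a time-periodic feedback.
\end{cor}

\begin{proof}
The first claim is part 2) of Theorem~\ref{thm:main}. For the converse, concatenate motions given by part 3). A periodic linear system that is controllable over one period is exponentially stabilized by a periodic gain~\cite{Brunovsky}. This gain, applied to the tracking error, locally stabilizes the motion.
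\end{proof}

\subsection{What Regular Constraints Can Achieve}

Put $P=\min(P_+,P_-)$ and $\cR_0=\{q\in U:\ P(q)>0\}$. This is an open subset of $\cR$.

\begin{thm}\label{thm:regular}
Let Assumption~\ref{asm} hold. Two distinct configurations are joined by a regular rest-to-rest motion if and only if neither is an equilibrium and they lie in the same component of $\cR_0$.
\end{thm}

\begin{proof}
Consider a regular rest-to-rest motion. By (R) its ends are not equilibria. At an instant with $p\ne0$, the last part of Theorem~\ref{thm:stop}, applied in both directions of time, gives $P(q)>0$.

At a zero of $p$, suppose that $g>0$; the other case is symmetric. Then $P_+(q)>0$. Reversing time if necessary, we may assume that another zero of $p$ follows. Between the two consecutive zeros $p<0$, and the motion traces a $-$-path with $\Pi(l)=0$. By (R), $g<0$ at the end of this path. Prolonging it along $-Y$ gives $P_-(q)>0$. Thus the whole motion lies over $\cR_0$.

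Conversely, let $K_0$ be a component of $\cR_0$, and put
\[
N=\{(q,\dot q):\ q\in K_0,\ p>0,\ p^2/2<P(q)\}.
\]
This set is open and has nonempty convex fibers over $K_0$, so it is connected. By Theorem~\ref{thm:stop}, every state of $N\cup N^\rev$ has a regular U-turn. Arcs with constant input in $N$ or $N^\rev$ are regular. Applying (C) in $N$ and replacing the backward arcs as in Step 4, we join any two states of $N\cup N^\rev$ by a regular motion.

Finally, start at rest at a point of $K_0$ with $g\ne0$. The motion along the integral curve of $Y$, which is a regular VHC, enters $N\cup N^\rev$ at once. Its time reversal ends at rest at that point. These two motions supply the required ends.
\end{proof}

In regions without equilibria, where the maneuvers of~\cite{Surov2025} take place, the answer does not depend on the magnitude of $g$.

\begin{cor}\label{cor:noeq}
Let Assumption~\ref{asm} hold, and suppose that $\sigma g>0$ on $U$. Put
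\[
H=\{q\in U:\ g(q)\,Q_q(w)>0\text{ for some }w\in D_q\}.
\]
Then $\cR$ is the set of end points of $\sigma$-paths that start in $H$, and $\cR_0$ is empty. A rest-to-rest motion exists if and only if $H\ne\emptyset$. Every such motion has an instant with $p=0$ and $\dot q\ne0$.
\end{cor}

\begin{proof}
We have $P_\sigma>0$ and $P_{-\sigma}=0$ everywhere. The set $H$ consists of the $(-\sigma)$-braking points, and there are no kinematic motions. This gives all claims but the last. If $\dot q$ vanished at every zero of $p$, then $\dot p=-g$ would have the same strict sign at all of them, and $p$ could have only one zero.
\end{proof}

Combined with~\cite[Theorem~2]{Surov2025}, this shows that in such a region no smooth rest-to-rest motion lies on a controlled invariant VHC.

\section{Convex Characterization of the Stopping Energy}\label{sec:lmi}

Each VHC gives a lower bound for $V_\sigma$, and so helps to certify that a task is feasible. To certify infeasibility we need upper bounds. They are supplied by functions $W(q)$ such that
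\begin{equation}\label{eq:lmi}
W\ge0,\qquad \mathcal L_\sigma W:=\sigma\Big(2WS-g\,a^\top a-\tfrac12\big(a^\top dW+dW^\top a\big)\Big)\succeq0 .
\end{equation}
This is an $n\times n$ matrix inequality, affine in $W$, which involves neither velocities nor inputs. For locally integrable $W$ it means that $Z^\top(\mathcal L_\sigma W)Z$ is a nonnegative distribution for every smooth vector field $Z$.

Call an open set $O\subset U$ a \emph{$\sigma$-trap} if it contains no $\sigma$-braking point and no $\sigma$-path leaves it. Let $O_\sigma$ be the interior of $\{V_\sigma<\infty\}$. The next theorem shows that there is no gap between the two kinds of bounds.

\begin{thm}\label{thm:lmi}
For each sign $\sigma$ the following hold.
\begin{enumerate}
\item $O_\sigma$ is a $\sigma$-trap, on which $V_\sigma$ is locally bounded and satisfies~\eqref{eq:lmi}.
\item If a locally integrable function $W$ satisfies~\eqref{eq:lmi} on a $\sigma$-trap $O$, then $O\subset O_\sigma$ and $V_\sigma\le W$ almost everywhere on $O$.
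\item For every $q\in U$, the value $V_\sigma(q)$ is the essential lower limit of $V_\sigma(q')$ as $q'\to q$ within $O_\sigma$. This limit is understood as $\infty$ outside the closure of $O_\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
By~\eqref{eq:concat} and Definition~\ref{def:V}, every $\sigma$-path satisfies
\begin{equation}\label{eq:dpp}
V_\sigma(\phi(0))\ge\Pi(l)+m(l)\,V_\sigma(\phi(l)).
\end{equation}
For fixed $\eta$ the map $\phi(0)\mapsto\phi(l)$ is a local diffeomorphism. Hence no $\sigma$-path leaves $O_\sigma$, and $O_\sigma$ is a trap.

Short straight segments with direction close to $\sigma Y$ are $\sigma$-paths after reparametrization. Suppose that $V_\sigma$ is finite almost everywhere near a point $q'$. Choose $q$ close to $q'-\varepsilon\sigma Y(q')$ with $V_\sigma(q)<\infty$. Applying~\eqref{eq:dpp} to segments from $q$, we see that $V_\sigma$ is bounded near $q'$. In particular, $V_\sigma$ is locally bounded on $O_\sigma$.

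If $V_\sigma(q)<\infty$, the short segments from $q$ fill an open cone contained in $O_\sigma$. By~\eqref{eq:dpp}, the upper limit of $V_\sigma$ at $q$ within this cone is at most $V_\sigma(q)$. Together with lower semicontinuity, this proves 3).

Now let $Z=\sigma Y+X\eta$ with $\eta$ constant, and let $\Phi_\theta$ be its flow. Write $m_\theta(q)$ and $\Pi_\theta(q)$ for the virtual mass and potential of the flow line from $q$. For locally integrable $W$ we have, in the sense of distributions,
\begin{align}
\frac{d}{d\theta}\big(\Pi_\theta+m_\theta\,W\circ\Phi_\theta\big)
&=m_\theta\,\big(\sigma g-2\sigma S(Z)W+L_ZW\big)\circ\Phi_\theta\nonumber\\
&=-m_\theta\,\big(Z^\top(\mathcal L_\sigma W)Z\big)\circ\Phi_\theta .\label{eq:derivative}
\end{align}

Take $W=V_\sigma$ on $O_\sigma$. By~\eqref{eq:dpp}, the derivative at $\theta=0$ is nonpositive, so $Z^\top(\mathcal L_\sigma V_\sigma)Z\ge0$. By homogeneity and continuity, the same holds for every constant linear combination of the frame $(Y,X_1,\dots,X_{n-1})$. By polarization, the entries of $\mathcal L_\sigma V_\sigma$ in this frame are Radon measures. Their density with respect to the trace is a positive semidefinite matrix almost everywhere. The inequality therefore holds for all smooth $Z$, which proves 1).

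For 2), integrate~\eqref{eq:derivative} to get $W\ge\Pi_\theta+m_\theta\,W\circ\Phi_\theta$ at almost every point of $O$ where the flow is defined. Flows preserve null sets, so we may iterate this inequality. For each step function $\eta$ we obtain $W(\phi(0))\ge\Pi(l)$ for almost every initial point whose path exists. Taking the supremum over the countable family of rational step functions gives $W\ge P_\sigma$ almost everywhere. On a trap $P_\sigma=V_\sigma$. Thus $V_\sigma$ is finite almost everywhere on $O$. It is then locally bounded there, as shown above, and $O\subset O_\sigma$.
\end{proof}

\section{Examples: Computing the Feasible Set}\label{sec:examples}

\subsection{Cart-Pendulum}

We complete the example of Section~\ref{sec:motivation}.

\begin{prop}
In $U_1$, two distinct configurations are joined by a rest-to-rest motion if and only if both satisfy
\[
|x+\operatorname{artanh}(\sin\psi)|<L .
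\]
Any two states over this set are joined by a motion, whatever their velocities. In $U_2$, any two configurations are joined by a rest-to-rest motion.
\end{prop}

\begin{proof}
Here $a=(\cos\psi,\,1)$ and $g=-\sin\psi$. The line $D$ is spanned by $w=(1,-\cos\psi)^\top$, and $Q(w)=\sin\psi\cos\psi$. The lines $\sin\psi=0$ are transverse to $D$, so Assumption~\ref{asm} holds by Lemma~\ref{lem:rank}.

In the coordinates $(y,s)$ the set $U_1$ is the convex strip $|y-s|<L$, and $a\,dq=\cos\psi\,dy$. The $+$-braking points are those with $s<0$. From any point with $y<L$, a segment with increasing $y$ leads to such a point, so $V_+=\infty$. Symmetrically, $V_-=\infty$ for $y>-L$. Thus $V=\infty$ on the connected set $U_1\cap\{|y|<L\}$. The claims for $U_1$ follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:obstruction}.

In $U_2$ we have $g<0$, so $V_->0$. Increasing $\psi$ at fixed $x$ gives a $+$-path, and it reaches the $+$-braking set $\psi>\pi/2$. Hence $V_+=\infty$ and $\cR=U_2$.
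\end{proof}

\subsection{PVTOL Aircraft}

For the model used in~\cite{Surov2025},
\[
\ddot x=-u_1\sin\psi,\qquad \ddot z=u_1\cos\psi-1,\qquad \ddot\psi=u_2,
\]
with thrust of either sign, we have $a=(\cos\psi,\sin\psi,0)$, $g=\sin\psi$ and $Q(Xv)=v_1v_2$. Every point is braking for both signs. By Lemma~\ref{lem:rank} and Corollary~\ref{cor:global}, the aircraft can be steered between any two states inside any connected open set of configurations. By Corollary~\ref{cor:periodic}, a stabilizable periodic motion passes through any finite set of such states. If $U\subset\{0<\psi<\pi\}$, as for the tic-toc maneuver of~\cite{Surov2025}, then $\cR=U$ and $\cR_0=\emptyset$.

\subsection{Bead on a Rotating Rod}

In this example the stopping energy can be finite and positive, and $\cR$ can be disconnected. A bead slides on a horizontal rod whose angle $\varphi$ is actuated. Its distance $r>0$ from the axis obeys
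\[
\ddot r=r\dot\varphi^2-F'(r),
\]
where the potential $F$ is smooth and bounded above. Take $U=(0,\infty)\times\R$. Here $p=\dot r$, $g=F'$ and $S(\dot q)=r\dot\varphi^2$. Assumption~\ref{asm} holds, kinematic motions are constant, $V_-\equiv\infty$, and $U$ is a $+$-trap.

The paths $\varphi=\mathrm{const}$ give $V_+\ge W$, where
\[
W(r)=\sup_{r'\ge r}F(r')-F(r).
\]
The function $W$ is continuous and nonnegative, and $W+F$ is nonincreasing, so $W$ satisfies~\eqref{eq:lmi}. By Theorem~\ref{thm:lmi}, $V_+=W$. Two distinct configurations are therefore joined by a rest-to-rest motion exactly when their radii lie in one interval of the open set
\[
\{r>0:\ F(r')>F(r)\text{ for some }r'>r\}.
\]

\section{Discussion of Earlier Feasibility Conditions}\label{sec:discussion}

The closest predecessor of Theorem~\ref{thm:stop} is the stopping algorithm of Nightingale, Hind and Goodwine~\cite{Nightingale}. They identified the role of the form $Q$ for systems underactuated by one control, and concentrated on systems where it is indefinite at almost all configurations. In our terms, a point of indefiniteness is braking for both signs. Theorem~\ref{thm:stop} makes no assumption on the signature of $Q$, includes gravity and obstacles, and is necessary as well as sufficient. The use of fast oscillations to exploit terms quadratic in the velocity is developed by Bressan and Wang~\cite{Bressan} for systems controlled by moving constraints.

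Lewis and Murray~\cite{Lewis} gave sufficient conditions for local configuration controllability, and Cort\'es and Mart\'inez~\cite{Cortes} studied their necessity for $n-1$ inputs. These conditions concern small motions from rest. Kinematic controllability~\cite{BulloLynch} is a sufficient condition that allows planning among obstacles. Global results have also been derived from recurrence of the drift~\cite{Manikonda}. There, recurrence is what replaces the backward arcs of (C). Obstacles generally destroy recurrence, and in Theorem~\ref{thm:main} its role is played by U-turns.

Within the VHC approach, the integral~\eqref{eq:energy} and the virtual mass and potential come from~\cite{Shiriaev,Maggiore}. S{\ae}tre and Shiriaev~\cite{Saetre} plan and stabilize maneuvers between equilibria, and the planners of~\cite{Manchester,Abood} search over concatenations of constraints or paths. To our knowledge, none of these works characterizes the pairs of configurations for which some motion exists. Theorem~\ref{thm:lmi} follows the general principle that a value function is an extremal solution of a family of linear inequalities~\cite{Vinter}. What is special here is that the inequalities are posed on the configuration space alone.

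Finally, Theorems~\ref{thm:main} and~\ref{thm:regular} measure the limitation raised in~\cite{Surov2025}. If $Q\equiv0$, there are no braking points and $\cR_0=\cR$. Under Assumption~\ref{asm}, regular VHCs then solve every solvable rest-to-rest task between non-equilibria. In a region without equilibria they solve none.

\section{Concluding Remarks}\label{sec:conclusion}

For smooth, frictionless systems with one degree of underactuation and unbounded inputs, under the accessibility rank condition, the feasibility of non-kinematic rest-to-rest tasks reduces to the connectedness of an open set of configurations. That set is determined by two scalar functions. VHCs bound these functions from below, solutions of a linear matrix inequality bound them from above, and the two bounds meet.

The results have definite limits. The proofs rely on time reversibility and on large inputs, so they do not cover unactuated friction, impacts or input saturation. Transfers between two moving states are not classified in general when either state lies outside $\Omega$. We give no bound on the duration of the constructed motions or on the number of U-turns, and no complexity estimate for computing $V_\pm$.

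\end{document}
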